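\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}

\title[The price of a rational solution]{The price of a rational solution of the inverse Ising problem is exponential in the tree-width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inverse Ising problem can be solved by a formula if the model is enlarged until it factorizes over clusters, at a cost exponential in the cluster size. I show that no enlargement with a rational maximum likelihood estimator avoids this cost. If such a model contains, for an open set of fields and couplings, the Ising model on a graph with $N$ vertices and tree-width $k\ge1$, then it has at least $2^k$ parameters, and at least $2^{k+1}-1$ if it is an exponential family. A junction tree uses at most $N2^k$. For the complete graph the only such model is the set of all positive distributions. Analogous bounds hold in zero field and for interactions of any order. Among enlargements whose potentials are products of spins, allowing radicals gives the bound $\frac78 2^{k+1}-1$, which is attained for complete graphs on three or more vertices.
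\end{abstract}

\section{Introduction}
Inferring the interactions of a spin system from its correlations is computationally hard in general \cite{BGS,Montanari}, so models that can be fitted by evaluating a formula are valuable. Mastromatteo \cite{Mastro} observed that this happens when the distribution factorizes over clusters. The entropy is then a combination of cluster entropies, and the couplings are its derivatives. Truncated expansions of this kind also underlie approximate methods \cite{CM}. Any model can be enlarged to a factorized one, but, as noted in \cite[Section 5]{Mastro}, one must then fit a coupling for every product of spins inside a cluster. The number of parameters becomes exponential in the cluster size.

This leaves open whether the cost belongs to the method or to the problem. Within two classical families it is known to be necessary. An undirected graphical model has a rational estimator only if it is decomposable \cite{GMS}, and a minimal Bayesian network for a Markov network is chordal \cite{KF}. But many other models have rational estimators, including staged trees and models built from discriminants \cite{Huh,DMS}. One of them might contain the Ising model at a much lower cost. Hardness results in terms of tree-width \cite{CSH} do not settle the question. They are conditional, and they say nothing about the planar model in zero field, which can be fitted by an efficient iteration \cite{JNC}.

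In this work I give an unconditional lower bound for \emph{all} models with a rational estimator, whether or not they are exponential families. It is optimal up to a factor $N$ on every graph. The proof factorizes the polynomials that express averages in terms of Boltzmann weights. Counting product sets in this way is an idea from lower bounds for monotone circuits and knowledge compilation \cite{JS,ACMS}. The formulae considered here involve cancellations and arbitrary constants, and these are handled by an integer invariant that is additive under multiplication. For the models of \cite{Mastro}, whose potentials are products of spins, I also show that radicals improve the bound only by a factor $7/8$.

Section \ref{sec:inv} fixes the setting, and section \ref{sec:two} proves the bounds for entropy formulae and for rational estimators. Examples are worked out in section \ref{sec:appl}, radicals are treated in section \ref{sec:rad}, and section \ref{sec:concl} lists what remains open. Two propositions used in section \ref{sec:rad} are proved in the appendices.

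\section{The inverse problem and its enlargements}\label{sec:inv}
Let $\Omega=\{-1,1\}^N$, and let $\phi=(\phi_1,\dots,\phi_M)$ be distinct nonconstant \emph{monomials}, that is, products of spins. They define the distributions
\[
p_g(s)\propto\exp\sum_\mu g_\mu\phi_\mu(s),
\]
with averages $\av{\cdot}$ and entropy $S(p_g)$. The Ising model on a graph $G$ has the monomials $s_v$ for the vertices and $s_us_v$ for the edges. In zero field the former are omitted.

A \emph{model} is any set $\cM$ of strictly positive distributions on $\Omega$. It has a \emph{rational solution} if, for every positive vector $u$ of empirical frequencies, the log-likelihood $\sum_su(s)\log p(s)$ has a unique maximizer $\Phi(u)\in\cM$, and $\Phi$ is a rational function of $u$. The number of parameters is then the dimension of the image of $\Phi$. A model is an \emph{enlargement} of $\phi$ if it contains $p_g$ for all $g$ in some nonempty open set, for instance for all sufficiently weak couplings. The factorized models of \cite{Mastro} have rational solutions, because $\Phi(u)$ is a ratio of products of empirical marginals.

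I use the following theorem of Huh \cite{Huh}, in the form given in \cite[Theorem 1]{DMS}. If $\cM$ has a rational solution, then
\begin{equation}\label{eq:horn}
\Phi(u)(s)=\lambda(s)\prod_{i=1}^n\ell_i(u)^{h_i(s)},\qquad \ell_i(u)=\sum_s h_i(s)u(s).
\end{equation}
Here the $\lambda(s)$ are nonzero reals, and the \emph{rows} $h_i:\Omega\to\mathbb Z$ are nonzero, pairwise non-proportional, and satisfy $\sum_ih_i=0$. No $\ell_i$ vanishes at a positive vector, since otherwise $\Phi$ would have a zero or a pole at such a vector.

\subsection*{Width}
Write $\phi_\mu(s)=(-1)^{a_\mu(s)}$ with $a_\mu(s)\in\{0,1\}$. The vectors $a(s)$ form a linear code $\cC\subseteq\mathbb F_2^M$, of dimension $r$, say. For $I\subseteq\{1,\dots,M\}$ let $\cC(I)$ be the space of codewords supported in $I$. The width of a partition $\pi$ of $\{1,\dots,M\}$ is
\[
\omega(\pi)=r-\sum_{I\in\pi}\dim\cC(I).
\]
A tree with leaves $1,\dots,M$ defines a partition at each inner node. The \emph{width} $w$ of $\phi$ is the minimum, over such trees, of the largest width of these partitions. \emph{I assume throughout that $w\ge2$.} Then $w$ is the tree-width of the binary matroid of the monomials. Two published facts are needed.

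First, the tree-width of a graph with at least one edge equals that of its cycle matroid \cite{HW}. So on a graph of tree-width $k$,
\[
w=k+1\ \text{ for the Ising model }(k\ge1),\qquad w=k\ \text{ in zero field }(k\ge2).
\]
Second, by the duality theorem of \cite{AMNT}, there is a family $\mathcal B$ of pairwise intersecting subsets of $\{1,\dots,M\}$, none of them a singleton, that contains a part of every partition of width less than $w$. For the Ising model with fields I also give an argument that uses only the classical duality for graphs.

\section{Two lower bounds}\label{sec:two}
\subsection{Formulae for the entropy}
The first bound concerns a wide generalization of the cluster formula $S=\sum_\Gamma c_\Gamma S_\Gamma$, where $S_\Gamma$ is the entropy of the spins in $\Gamma$. Cluster probabilities may be replaced by the averages of arbitrary observables.

\begin{theorem}\label{thm:entropy}
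Suppose that on a nonempty open set of couplings
\begin{equation}\label{eq:entropy}
S(p_g)=\av{f_0}-\sum_{i=1}^nc_i\av{f_i}\log|\av{f_i}|,
\end{equation}
where the $c_i$ are real constants, the $f_i$ are real functions on $\Omega$, and $\av{f_i}\ne0$ for $i\ge1$. Then $f_1,\dots,f_n$ span a space of dimension at least $2^w$. If they are nonnegative, one of them is supported on at most a fraction $2^{-w}$ of $\Omega$.
\end{theorem}

In particular, every exact cluster formula contains a cluster of at least $w$ spins.

To prove the theorem, set $x_\mu=e^{-2g_\mu}$ and
\[
Z_f(x)=\sum_sf(s)\,x^{a(s)},\qquad Z(x)=\sum_sx^{a(s)},
\]
so that $\av f=Z_f/Z$. These polynomials have degree at most one in each variable. Hence the irreducible factors of a nonzero $Z_f$ involve disjoint sets of variables, and the terms of $Z_f$ are the products of one term from each factor. Factors are taken over $\mathbb R$ and up to constants.

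\begin{lemma}\label{lem:large}
One can declare some irreducible polynomials \emph{large}, none of them a variable $x_\mu$, so that the following holds. Every nonzero $Z_f$ has at most one large factor, and if it has none then it has at most $2^{r-w}$ terms.
\end{lemma}

\begin{proof}
Let $I_Q$ be the set of variables of an irreducible polynomial $Q$, and call $Q$ large if $I_Q\in\mathcal B$. Members of $\mathcal B$ intersect, so $Z_f$ has at most one large factor.

Fix a term of $Z_f$. Changing only the term chosen from the factor $Q$ turns one codeword into another, so the difference lies in $\cC(I_Q)$. Thus $Q$ has at most $2^{\dim\cC(I_Q)}$ terms. Complete the sets $I_Q$ by singletons to a partition $\pi$. Then $Z_f$ has at most $2^{r-\omega(\pi)}$ terms. If no factor is large, no part of $\pi$ lies in $\mathcal B$, and so $\omega(\pi)\ge w$.
\end{proof}

For the Ising model with fields the lemma has a more concrete proof. For each factor $Q$ of $Z_f$ that is not a variable, let $U_Q$ be the set of vertices whose field variable occurs in $Q$. Changing the term chosen from $Q$ flips only spins of $U_Q$, and can flip any given one of them. Therefore
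\begin{equation}\label{eq:sep}
U_Q\ne\emptyset,\quad\text{and $Q$ contains the variable of every edge leaving $U_Q$.}
\end{equation}
So the sets $U_Q$ are pairwise disjoint and non-adjacent, and the spins outside them are constant on the support of $f$. By \cite{ST}, a graph of tree-width $k$ has a \emph{bramble} of order $k+1$. This is a family of connected vertex sets, any two of which meet or are adjacent, such that no $k$ vertices meet them all. Call $Q$ large if $U_Q$ contains a member of the bramble. At most one factor is large. If none is, the constant spins meet every member, so there are at least $k+1$ of them.

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Write $Z_i=Z_{f_i}$. Since $ZS=Z\log Z-\sum_\mu x_\mu(\partial_\mu Z)\log x_\mu$, equation \eqref{eq:entropy} becomes
\begin{equation}\label{eq:logs}
\Big(Z-\sum_{i\ge1}c_iZ_i\Big)\log Z+\sum_{i\ge1}c_iZ_i\log|Z_i|=Z_0+\sum_\mu x_\mu(\partial_\mu Z)\log x_\mu .
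\end{equation}

If $\sum_QP_Q\log|Q|$ is a polynomial on an open set, where the $Q$ are distinct irreducibles and the $P_Q$ are polynomials, then every $P_Q$ is zero. To see this, restrict to a generic line, on which the $Q$ are nonconstant and pairwise coprime. Analytic continuation around a complex root of $Q$ changes the sum by a nonzero multiple of $P_Q$.

Expand the logarithms in \eqref{eq:logs} into irreducible factors, and add the coefficients of $\log|Q|$ over all large $Q$. Let $b(P)\in\{0,1\}$ be the number of large factors of $P$. The polynomial $Z$ has $2^r$ terms, so $b(Z)=1$ by Lemma \ref{lem:large}. We obtain $Z-\sum c_iZ_i+\sum c_ib(Z_i)Z_i=0$, that is,
\[
Z=\sum_{i:\ b(Z_i)=0}c_iZ_i .
\]
Each polynomial on the right has at most $2^{r-w}$ terms. A basis of their span, chosen among them, must contain all $2^r$ terms of $Z$, so it has at least $2^w$ elements. The corresponding $f_i$ are linearly independent. If $f_i\ge0$, no cancellation occurs in $Z_i$, which gives the last assertion.
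\end{proof}

\subsection{Models with a rational solution}
\begin{theorem}\label{thm:rational}
Let $\cM$ be an enlargement of $\phi$ with a rational solution and $d$ parameters. Then $d\ge2^{w-1}$. If $\cM$ is an exponential family, with arbitrary real potentials and base measure, then $d\ge2^w-1$.
\end{theorem}

The first statement needs a bound on the rank of the rows in \eqref{eq:horn}. Its proof adapts the classical count of the foci of a family of linear spaces.

\begin{lemma}\label{lem:rank}
If a model with a rational solution has $d\ge1$ parameters, its rows span a space of dimension at most $2d$.
\end{lemma}

\begin{proof}
The Jacobian of $\log\Phi$ is the symmetric matrix
\[
B(u)=\sum_i\frac{h_ih_i^\top}{\ell_i(u)} .
\]
Its maximal rank is $d$, and $B(u)u=\sum_ih_i=0$. The functions $1/\ell_i$ are linearly independent. So we can choose a positive $u_0$ at which $B$ has rank $d$ and
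\[
B_J:=\sum_{i\in J}\frac{h_ih_i^\top}{\ell_i(u_0)}\ne0\qquad\text{for every nonempty set $J$ of rows.}
\]

Near $u_0$ the constant rank theorem gives $\log\Phi(u)=\psi(\theta(u))$, where $\theta$ is a submersion to $\mathbb R^d$ and $\psi$ is an immersion. The image of $B(u)$ is spanned by the vectors $\partial_\alpha\psi(\theta(u))$. Since $B(u)$ is symmetric and annihilates $u$,
\begin{equation}\label{eq:stat}
u\cdot\partial_\alpha\psi(\theta(u))=0,\qquad\alpha=1,\dots,d.
\end{equation}
Let $\theta_0=\theta(u_0)$, let $D$ have the columns $\partial_\alpha\psi(\theta_0)$, and let $K=\ker D^\top$. By \eqref{eq:stat} the fibre $\{\theta=\theta_0\}$ lies in $K$. Both have codimension $d$, so the fibre is open in $K$.

Differentiating \eqref{eq:stat} at a point of the fibre gives $F(u)\,\mathrm d\theta=D^\top$, where $F(u)_{\alpha\beta}=-u\cdot\partial_\alpha\partial_\beta\psi(\theta_0)$ is linear in $u$. As $D$ has rank $d$, the matrix $F(u)$ is invertible there, and
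\[
B(u)=DF(u)^{-1}D^\top\qquad\text{as rational functions on }K.
\]
Group the rows into classes $J$ according to proportionality of the restrictions $\ell_i|_K$. Let $\ell_J$ be the common form, normalized by $\ell_J(u_0)=1$. On $K$ we have $B=\sum_JB_J/\ell_J$ with every $B_J\ne0$. So each $\ell_J$ divides $\det F$, which has degree $d$, and there are at most $d$ classes. The forms $\ell_i|_K$ therefore span at most $d$ dimensions, and the forms $\ell_i$ at most $2d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rational}]
If $p_g\in\cM$, then $\Phi(p_g)=p_g$ by the Gibbs inequality. Taking logarithms in \eqref{eq:horn} and averaging gives
\[
S(p_g)=-\av{\log|\lambda|}-\sum_i\av{h_i}\log|\av{h_i}|
\]
on an open set of couplings. By Theorem \ref{thm:entropy} the rows span at least $2^w$ dimensions. Lemma \ref{lem:rank} gives $d\ge2^{w-1}$.

For an exponential family, all the vectors $\log\Phi(u)$ lie in one translate of the space $L$ spanned by the potentials and the constants. The functions $1$ and $\log|\ell_i(u)|$ are linearly independent, so every $h_i$ lies in $L$. Hence $d+1=\dim L\ge2^w$.
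\end{proof}

\section{Applications}\label{sec:appl}
\emph{Junction trees are nearly optimal.} A graph of tree-width $k\ge1$ is contained in a $k$-tree on the same vertices, which has $(N-k+1)2^k-1$ nonempty cliques. Their monomials form a decomposable model, which has a rational solution \cite{Lauritzen}. So the least number $d(G)$ of parameters of an enlargement of the Ising model with a rational solution satisfies
\[
2^k\le d(G)\le(N-k+1)2^k-1 .
\]
For exponential families the lower bound is $2^{k+1}-1$, the number of parameters of one largest clique. On bounded-degree expanders the cost is $2^{\Omega(N)}$, although the original model has $O(N)$ parameters.

\emph{The square lattice in zero field.} The $n\times n$ grid has tree-width $n$. For $n\ge2$, every enlargement with a rational solution has at least $2^{n-1}$ parameters, even though the partition function can be computed in polynomial time.

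\emph{The periodic chain.} Take a ring of $N\ge2R-1$ spins, $R\ge2$, with site-dependent fields and pair couplings up to distance $R-1$. All degrees equal $2R-2$, so $k\ge2R-2$. Every exact cluster formula for its entropy thus contains a cluster of at least $2R-1$ spins. In \cite{Mastro} the translation-invariant chain is treated with clusters of $R$ spins, by neglecting the loop around the ring. With site-dependent couplings, keeping that loop nearly doubles the cluster size.

\emph{The fully connected model.} Here the optimum can be identified among all models.

\begin{corollary}\label{cor:complete}
For $N\ge2$, the only enlargement with a rational solution of the Ising model on the complete graph is the set of all positive distributions.
\end{corollary}

\begin{proof}
By \eqref{eq:sep}, a nonzero $Z_f$ has at most one irreducible factor $Q$ that is not a variable. It has one exactly when $f$ is supported on more than one state. This factor determines $f$ up to a constant. Indeed, each term of $Q$ records the spins in $U_Q$ and their products with all the other spins, and so records the whole state. In particular $Z$ is irreducible, and distinct rows have distinct factors $Q$.

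The identity $\Phi(p_g)=p_g$ reads
\[
x^{a(s)}=\lambda(s)\,Z\prod_iZ_{h_i}^{\,h_i(s)} .
\]
If a row $h_i$ had a factor $Q$ other than $Z$ and the variables, comparing multiplicities of $Q$ would give $h_i(s)=0$ for all $s$. So each row is constant or is supported on one state. The multiplicity of $Z$ shows that the constant row is $-1$. Since $\sum_ih_i=0$, the other rows are the indicators of all the states. Thus $\Phi(u)(s)$ is a constant multiple of $u(s)/\sum_{s'}u(s')$, and the constant is $1$ because $\Phi$ fixes $p_g$.
\end{proof}

\section{General structure of solutions by radicals}\label{sec:rad}
Some inverse problems have explicit solutions that are not rational. The Ising model on a triangle is solved by Bartlett's cubic equation \cite{Bartlett}. I now allow such solutions, for enlargements whose potentials are monomials.

Call an algebraic function of variables $t$ \emph{radical} if it is a root of a polynomial over $\mathbb C(t)$ with solvable Galois group. A family of monomials is \emph{solvable} if its fitted probabilities are radical functions of the data. Equivalently, the fitted weights $e^{2g_\mu}$ are radical.

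\begin{theorem}\label{thm:radical}
Every solvable family of monomials that contains $\phi$ has at least $\frac78 2^w-1$ members. For the Ising model on the complete graph with $N\ge3$ vertices, the minimum is exactly $7\cdot2^{N-3}-1$.
\end{theorem}

Identify monomials with vectors of $\mathbb F_2^N$. A family, together with the constant monomial, is then a set $A\ni0$. Its inverse problem depends only on $A$ up to linear isomorphism of $\spn A$; these isomorphisms are the gauge transformations of \cite{Beretta}. The elements of $(\spn A)\setminus A$ will be called \emph{holes}.

Call $A$ a \emph{block} if it has no holes, or if its holes form an affine subspace of codimension three in $\spn A$. Say that $A$ \emph{splits} if $A\subseteq V_1\cup V_2$ and $V_1\cap V_2\subseteq A$, where $V_1,V_2$ are proper subspaces of $\spn A$, each spanned by elements of $A$.

A \emph{minor} of $A$ is obtained by repeatedly intersecting with a subspace or \emph{contracting} an element $e\in A$, which means passing to the quotient by $e$. A \emph{circuit} is a minimal nonempty set of nonzero vectors with zero sum, and a \emph{line} is a circuit of size three. The \emph{obstructions} are the following sets:
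\begin{itemize}
\item[(O1)] the span has dimension three, and the holes form a line;
\item[(O2)] the span has dimension four, and there is one hole;
\item[(O3)] the span has dimension four, and the holes are three or four independent vectors, or a circuit of size five;
\item[(O4)] the span has dimension four, and the holes form two disjoint lines.
\end{itemize}

\begin{proposition}\label{prop:obs}
Minors of solvable families are solvable, and no obstruction is solvable.
\end{proposition}

\begin{proposition}\label{prop:struct}
If no minor of $A$ is an obstruction, then $A$ is a block or splits.
\end{proposition}

These are proved in appendices \ref{app:obs} and \ref{app:struct}.

\begin{proof}[Proof of Theorem \ref{thm:radical}]
Let $A$ be solvable and contain $\phi$. By the two propositions, repeated splitting reduces $A$ to blocks. Let $\widehat A\supseteq A$ be the union of the spans of these blocks. For a subspace $W$, let $S_W$ be the entropy of the joint law of the monomials in $W$.

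Consider a distribution of the family $\widehat A$ and the first split, with $W=V_1\cap V_2$. The monomials of $V_1$ and those of $V_2$ are independent given those of $W$. Hence
\[
S_{V_1+V_2}=S_{V_1}+S_{V_2}-S_W .
\]
The marginal on $V_1$ belongs to the family $\widehat A\cap V_1$. Indeed, summing over the other side only contributes a positive function of the monomials of $W$, and all of these are in $A$. The same holds for $V_2$.

By induction, $S(p_g)$ is a constant plus an integer combination of entropies $S_W$, where each $W$ is contained in $A$ or is the span of a block. In either case $|A\cap W|\ge\frac78|W|$. Each $S_W$ is a sum of terms $-\av f\log\av f$, with $f$ the indicator of a fraction $1/|W|$ of $\Omega$. By Theorem \ref{thm:entropy}, some $|W|$ is at least $2^w$. This proves the bound.

For the complete graph $w=N$. Take all the nonconstant monomials that are not divisible by $s_1s_2s_3$; there are $7\cdot2^{N-3}-1$ of them. For each value of $(s_4,\dots,s_N)$ the fitted distribution is $u+y\,s_1s_2s_3$, where
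\[
\prod_{s_1s_2s_3=1}(u(s)+y)=\prod_{s_1s_2s_3=-1}(u(s)-y).
\]
The quartic terms cancel, so this is a cubic equation.
\end{proof}

\section{Conclusions}\label{sec:concl}
The exponential cost of the factorization method of \cite{Mastro} is shared by every enlargement with a rational solution. Within the class of models considered in that work, it is also shared by every enlargement solvable by radicals. In both cases the exponent is the width of the original model.

Two questions are not answered here. I do not know whether an exponential bound holds for solutions by radicals when the potentials are arbitrary. The bounds also require the enlargement to contain an open set of the original distributions exactly, so they do not limit approximate cluster expansions.

\appendix
\section{Unsolvability of the obstructions}\label{app:obs}
Let $L$ be the real span of the monomials in $A$. For positive data $u$, not necessarily normalized, the fit $p$ is the unique positive vector with $\log p\in L$ and $p-u\in L^\perp$.

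\subsection*{Limits and substitutions}
Suppose that $y(t,\varepsilon)$ is radical and tends to an analytic function $y_0(t)$ as $\varepsilon\downarrow0$. Then $y_0$ is radical. To see this, let $P(Y;t,\varepsilon)$ be the irreducible polynomial of $y$. Then $y_0$ is a root of the nonzero polynomial $P(Y;t,0)$. Extend the $\varepsilon$-adic valuation to the splitting field of $P$. The roots of $P(Y;t,0)$ lie in the residue field, whose Galois group over $\mathbb C(t)$ is a quotient of a subgroup of that of $P$.

It follows that a radical fit stays radical when positive rational functions $u(t)$ are substituted for the data. One first substitutes $u(t)+\varepsilon v$, with new variables $v$, and then lets $\varepsilon\downarrow0$.

\subsection*{Faces and minors}
If $h\in L$ is nonnegative, call $\{h=0\}$ a \emph{face}. When the data outside a face tend to zero, the fit tends to the fit of the family restricted to the face. This is the continuity of the extended maximum likelihood estimator \cite{BN,Lauritzen}. So faces of solvable families are solvable. Contraction of $e$ is restriction to the face $\{\phi_e=1\}$.

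Next let $W$ be a subspace, and let the data depend only on the monomials in $W$. Then the fit of $A\cap W$ is also the fit of $A$, since all the monomials outside $W$ have zero average under both the data and this fit. Hence minors of solvable families are solvable.

Below I use two facts. A transitive permutation group of prime degree that contains a transposition is the symmetric group. A solvable transitive group of degree five has order dividing $20$.

\subsection*{Obstruction (O1)}
The monomials may be taken to be $s_1,s_2,s_3,s_1s_2s_3$. Then $p(s)p(-s)$ is constant, and the fit preserves the differences $u(s)-u(-s)$ and the total mass $t$. Give the four antipodal pairs of states the differences $\sqrt j$, $j=1,\dots,4$. The sums $y_j=p(s)+p(-s)$ satisfy
\[
y_j^2=j+z,\qquad t=y_1+y_2+y_3+y_4,
\]
where $z=4p(s)p(-s)$. The first four equations define an irreducible curve. It has eight points over $z=\infty$, labelled by signs $\sigma_j$ up to a global sign. In the local parameter $\tau=z^{-1/2}$,
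\[
t=\tau^{-1}\sum_j\sigma_j+\frac\tau2\sum_jj\sigma_j+O(\tau^3).
\]
Five of these points are simple poles, so $t$ has degree five. The other three are zeros, and the one with $\sigma=(+,-,-,+)$ has order at least three. The orders are therefore $1,1,3$. The monodromy group contains a $3$-cycle and is not solvable.

\subsection*{Obstruction (O2)}
If $e$ is the hole, then $p=u+y\phi_e$. Letting one entry $t$ of the data vary, we get
\[
t=-y+\frac{\prod_{j=1}^8(b_j-y)}{\prod_{i=1}^7(a_i+y)}
\]
with positive constants $a_i,b_j$. This function of $y$ is finite at infinity and has degree seven. Choose $a_1=a_2$ and the $a_i$ otherwise distinct. The monodromy around $t=\infty$ is then a transposition, so the group is the symmetric group on seven letters.

\subsection*{Obstructions (O3) and (O4)}
The five monomials of degree at least three in four spins form a circuit. In (O3) we may therefore take the holes among them, including $s_1s_3s_4$, $s_2s_3s_4$ and $s_1s_2s_3s_4$. Restrict to the face $(s_1,s_2)\ne(-1,-1)$. There the family consists of three $2\times2$ tables in $(s_3,s_4)$ with a common odds ratio $\rho$. Its likelihood equations are
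\begin{equation}\label{eq:tables}
(a_i+y_i)(d_i+y_i)=\rho\,(b_i-y_i)(c_i-y_i)\quad(i=1,2,3),\qquad y_1+y_2+y_3=0,
\end{equation}
where $a_i,b_i,c_i,d_i$ are the data.

In (O4), the states are the cells of a $4\times4$ matrix, and $L$ consists of the matrices whose row and column sums are all equal. Take for $h$ the sum of the identity matrix and the permutation matrix of $(12)$. The elements of $L^\perp$ supported on the face $\{h=0\}$ are the matrices $\xi_i-\xi_j$ with $\xi_1=\xi_2=0$. So $p_{ij}=u_{ij}+\xi_i-\xi_j$, and
\[
\frac{p_{13}p_{23}}{p_{31}p_{32}}=\frac{p_{41}p_{42}}{p_{14}p_{24}}=\frac{p_{34}}{p_{43}}=:\rho .
\]
With $(y_1,y_2,y_3)=(-\xi_3,\xi_4,\xi_3-\xi_4)$ this is \eqref{eq:tables}, with the third equation replaced by $a_3+y_3=\rho(b_3-y_3)$.

In both cases choose
\[
a_1=b_1=c_1=d_1=a_3=b_3=\tfrac12,\qquad a_2=d_2=\varepsilon^{-1},\quad b_2=t,\quad c_2=\varepsilon^{-2},
\]
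and in (O3) also $c_3=d_3=\varepsilon^{-1}$. Each equation defines $y_i$ as an increasing function of $\rho$. With $\rho=\tau^2$, these functions tend as $\varepsilon\downarrow0$ to
\[
\frac12-\frac1{1+\tau},\qquad t-\frac1{\tau^2},\qquad\frac12-\frac1{1+\tau^2}.
\]
By monotonicity the fitted $\tau$ tends to the positive root of
\[
t+1=\frac1{1+\tau}+\frac1{1+\tau^2}+\frac1{\tau^2}.
\]
The right side has one double pole and three simple poles. Its monodromy group is thus the symmetric group on five letters, and $\tau$ is not radical. This proves Proposition \ref{prop:obs}.

\section{Decomposition into blocks}\label{app:struct}
Douthitt and Oxley \cite{DO} proved the analogue of Proposition \ref{prop:struct} in which blocks have no holes and the matroid of $K_4$ is excluded. I follow their division into round and non-round cases.

Let $V=\spn A$, and argue by induction on $\dim V$. Call a subspace \emph{spanned} if it is spanned by elements of $A$. Call $A$ \emph{round} if it is not covered by two proper subspaces of $V$. A set that splits is not round, so by induction every round minor of smaller dimension is a block.

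\subsection*{Step 1}
\emph{If two spanned subspaces $V_1,V_2$ cover $A$, then $W=V_1\cap V_2$ is spanned.} This will also be applied to minors of $A$.

The span of a circuit of size at least four in $A$ contains a further nonzero element of $A$, since otherwise contractions would produce (O1). That element expresses the circuit as a sum of two shorter relations. So all linear relations in $A$ are generated by lines, and each line in $A$ lies in $V_1$ or in $V_2$.

Map $A$ to $V_1/\spn(A\cap W)$ by the projection on $A\cap V_1$ and by zero on $A\cap V_2$. This map respects lines, so it extends linearly. On $W$ the extension equals both the projection and zero. Hence $W=\spn(A\cap W)$.

\subsection*{Step 2}
\emph{If $A$ is not round, it splits.} Choose a cover by proper spanned subspaces with $W=V_1\cap V_2$ of least dimension. Let $X$ be a connected component of the matroid formed by $A\setminus V_2$ modulo $W$. Then $\spn X$ and $\spn(A\setminus X)$ are proper, cover $A$, and meet inside $W$. By minimality $W\subseteq\spn X$. Choose $Y\subseteq A\setminus V_1$ in the same way.

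I claim that $A\cap W$ is round. Otherwise it is covered by proper spanned subspaces $W',W''$ of $W$, whose intersection is spanned by Step 1. Extend a basis of $W'\cap W''$ to bases of $W'$ and $W''$, all chosen in $A$. Contract all these vectors except one $a\in W'\setminus W''$ and one $b\in W''\setminus W'$. Now $W=\{0,a,b,a+b\}$, and $a+b$ is a hole.

The family $X$ is connected modulo $W$ and its span contains $a$ and $b$, so the matroid $X\cup\{a,b\}$ is connected. It therefore has a circuit $X'\cup\{a,b\}$, and $(\spn X')\cap W=\{0,a+b\}$. Choose $Y'$ likewise. The elements of $A$ in $\spn(X'\cup Y')$ are covered by $\spn X'$ and $\spn Y'$. These meet in $\{0,a+b\}$, which contradicts Step 1 and proves the claim.

Suppose that $A$ does not split. If $A\cap V_1$ split into subspaces $U$ and $U'$, the round set $A\cap W$ would lie in one of them, say $U$. Then $A$ would split into $U+V_2$ and $U'$, whose intersection is $U\cap U'$. So $A\cap V_1$ is a block by induction, and so is $A\cap V_2$.

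Since $A$ does not split, $W$ contains a hole $z$. The set $V_1\setminus W$ consists of at least $|V_1|/4$ pairs $\{x,x+z\}$, while $V_1$ contains only $|V_1|/8$ holes. So one such pair lies in $A$, and similarly a pair $\{y,y+z\}$ in $V_2\setminus W$. The vectors $z$, $x+y$ and $x+y+z$ are holes. The span of $x,y,z$ thus gives (O1), a contradiction.

\subsection*{Step 3}
\emph{If $A$ is round, it is a block.} Let $H$ be the set of holes. Roundness means that $H$ contains no affine subspace of codimension two. This settles $\dim V\le3$.

Let $\dim V=4$, so that $H$ has no circuit of size four. Suppose that $H$ contains a line. Each of the three three-dimensional subspaces through the line contains another hole, by (O1), and only one, since two would give a circuit of size four. The sum of these three holes lies in the span of the line, and is zero for the same reason. This is (O4). So $H$ contains no line, and it is independent or a circuit of size five. By (O2) and (O3) it has zero or two elements, and $A$ is a block.

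Let $\dim V\ge5$. For each nonzero $e\in A$ the contraction of $e$ is round, hence a block. So
\[
H_e=H\cap(H+e)
\]
is empty or is an affine subspace of codimension three.

If every $H_e$ is empty, the sum of two distinct holes is a hole, and $H\cup\{0\}$ is a proper subspace. It contains no line, by (O1). It does not have dimension one, by (O2). So $H$ is empty.

Otherwise some $H_e$ is a coset $q+U$, where $U$ has codimension three, $e\in U$ and $|U|\ge4$. For nonzero $f\in A\cap U$ we have $H_f\supseteq H_e$, and so $H_f=H_e$. Thus two holes outside $H_e$ never differ by such an $f$. It follows that $U_0=(H\cap U)\cup\{0\}$ is a proper subspace of $U$, of dimension at most one by (O1). It also follows that in each coset of $U$ other than $H_e$, the holes lie in a single coset of $U_0$.

Suppose that $U_0=\{0,z\}$. Take a coset $C$ of $U$ other than $U$ and $H_e$. There are $x\in C$ and $y\in C+q$ with $x,x+z,y,y+z\in A$. The vectors $z$, $x+y$ and $x+y+z$ are holes, which gives (O1). So $U$ contains no hole, and each coset other than $H_e$ contains at most one.

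Finally, suppose that a hole $h$ lies in a coset $C\ne H_e$. The coset $C+q$ contains at least three elements $f\in A$. For each of them $H_f$ contains $h$ and $h+f$. So it has $|U|\ge4$ elements, and it contains a second pair of holes differing by $f$.

Translation by $f$ groups the eight cosets of $U$ into $\{C,H_e\}$, $\{U,C+q\}$ and two other pairs, which do not depend on $f$. The second pair of holes cannot lie in $C\cup H_e$, since $h$ is the only hole in $C$. It cannot meet $U$. Each of the two other pairs of cosets contains at most two holes, and so accounts for at most one $f$. This allows only two values of $f$, a contradiction. Hence $H=H_e$ and $A$ is a block, which proves Proposition \ref{prop:struct}.

\end{document}
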